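# A-BAD-BO Revisited: A Short Proof of the Regret Bound by Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

A-BAD-BO (Chen et al., 2024) is a *Bayesian optimization* (BO) algorithm whose observation at iteration $t$ is the smallest of $t$ sampled system losses. Its main guarantee is a bound on the *attained cumulative regret*, and the published proof rests on a self-normalized inequality for infinite-dimensional martingales. We give a short, self-contained proof from one Gram–Schmidt orthogonalization and one application of Markov's inequality. The observation errors are square-summable, so they can be appended to the objective as additional coordinates, after which every observation is exact. The argument keeps the algorithm unchanged and treats both sampling distributions of the original theorem together. It also closes a gap in the published proof, which applies an inequality for centered noise to positive errors.

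## 1. Introduction

Chen et al. (2024) optimize a machine learning system with black-box and differentiable components on two levels. An outer BO loop proposes a vector $\ell$ of local losses. An inner subroutine draws $k$ parameter settings with those local losses and reports the smallest system loss among them. The report overestimates the best attainable loss $f(\ell)$ by at most $\alpha$. For $k=t$ at iteration $t$, their main theorem (Theorem 4.1 there) states that, with probability at least $1-\delta$, the attained cumulative regret satisfies

$$\tilde R_T=O\Big(\sqrt T\big(B\sqrt{\gamma_T}+\tfrac{\alpha^2}{4}\gamma_T\big)+\frac{\alpha\,\psi(T+1)}{\sqrt\delta}\Big)\tag{1}$$

for uniformly distributed samples, and

$$\tilde R_T=O\Big(\sqrt T\big(B\sqrt{\gamma_T}+\tfrac{\alpha^2}{4}\gamma_T\big)+\sqrt{\frac{(1-e^{-\alpha})T}{\delta}}\Big)\tag{2}$$

for exponential samples of rate 1 truncated at $\alpha\le1$. Here $B$ bounds the kernel norm of $f$, $\gamma_T$ is the maximum information gain, and $\psi$ is the digamma function.

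The published proof, the only one we know of, takes a *stochastic approach*. It imports the confidence bound of Chowdhury & Gopalan (2017), which is proved using stopping times and a double mixture of supermartingales. It then derives the law of the error under each sampling distribution, estimates two moments of each, and applies Chebyshev's inequality at every iteration. Whitehouse et al. (2023) streamline confidence bounds of this kind, but still need self-normalized concentration. Moreover, the sub-Gaussian hypothesis of these results forces the noise to have conditional mean zero, whereas the errors of A-BAD-BO are positive. The imported bound can indeed fail here (App. B.1).

A *deterministic approach* tolerates biased errors. Bogunovic et al. (2020) treat them as corruptions and enlarge the exploration parameter in proportion to their total absolute size, which changes the algorithm. Baumann et al. (2026) likewise design a bias-aware method for inexact inner solves. Closest to our argument are three results on kernel regression: noisy regression is interpolation in a larger space (Kanagawa et al., 2025, Sec. 6.4), noise of bounded energy gives deterministic confidence bounds (Lahr et al., 2025, Lemma 1), and online prediction errors are controlled by the regularized batch loss (Zhdanov & Kalnishkan, 2011).

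Our observation is that the errors of A-BAD-BO have finite energy, which its existing exploration parameter soon exceeds. The deterministic approach therefore proves the theorem for the unmodified algorithm. We derive the required estimates directly from one projection and use none of the results above as a black box. Our contributions are the following:

- We prove a regret inequality that holds for every error sequence (Sec. 3.1), and bound the energy of the errors without computing their laws (Sec. 3.2).
- We deduce a single bound that implies (1) and (2), with their last terms replaced by a term independent of $T$ (Sec. 4).
- The resulting constants in (1) and (2) depend only on $\alpha$, and are absolute for large $T$. We show that no absolute constant works for all $\alpha$ and $T$ (App. B.1).

## 2. Preliminaries

### 2.1. Bayesian optimization

Let $\kappa$ be a positive semidefinite kernel on the search space, normalized by $\sup_\ell\kappa(\ell,\ell)=1$. The *squared exponential* (SE) kernel used by A-BAD-BO is an example. The objective $f$ lies in the reproducing kernel Hilbert space $\mathcal H$ of $\kappa$, satisfies $\|f\|_\kappa\le B$, and has a minimizer $\ell^*$.

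Iteration $t$ queries $\ell_t$ and observes $\tilde y_t=f(\ell_t)+\epsilon_t$. Write $K_t\triangleq[\kappa(\ell_i,\ell_j)]_{i,j\le t}$, $\kappa_t(\ell)\triangleq[\kappa(\ell_i,\ell)]_{i\le t}$ and $\boldsymbol y_t\triangleq[\tilde y_i]_{i\le t}$. The posterior mean and variance are

$$\begin{aligned}\mu_t(\ell)&\triangleq\kappa_t(\ell)^\top(K_t+\lambda I)^{-1}\boldsymbol y_t,\\ \sigma_t^2(\ell)&\triangleq\kappa(\ell,\ell)-\kappa_t(\ell)^\top(K_t+\lambda I)^{-1}\kappa_t(\ell),\end{aligned}\tag{3}$$

with $\mu_0=0$ and $\sigma_0^2(\ell)=\kappa(\ell,\ell)$. We allow any $\lambda\in[1,3]$, which includes the choice $\lambda=1+2/T$ of Chen et al. (2024). Queries follow the *lower confidence bound* rule

$$\ell_t\in\operatorname{argmin}_\ell\ \mu_{t-1}(\ell)-\beta_t\sigma_{t-1}(\ell).\tag{4}$$

The maximum information gain is $\gamma_t\triangleq\sup_{\ell_1,\dots,\ell_t}\frac12\ln\det(I+K_t/\lambda)$, where inputs may repeat and $\gamma_0=0$. It is nondecreasing in $t$, and repeating a single input shows that

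$$\gamma_t\ge\tfrac12\ln(1+t/3).\tag{5}$$

### 2.2. A-BAD-BO problem setting

The theorem concerns rule (4) with the IGP-LCB parameter

$$\beta_t\triangleq B+R\sqrt{2\big(\gamma_{t-1}+1+\ln(1/\delta)\big)},\qquad\delta\in(0,1).\tag{6}$$

Chen et al. (2024) take $R=\alpha^2/4$, while the usual value for a range of length $\alpha$ is $R=\alpha/2$. We allow every $R>0$.

Given the past, iteration $t$ draws $t$ independent samples distributed as $f(\ell_t)+X$, and $\tilde y_t$ is their minimum. The variable $X$ is uniform or truncated exponential on $[0,\alpha]$. In both cases its density is nonincreasing, so its distribution function is concave on $[0,\alpha]$ and $\mathbb P(X\le\alpha u)\ge u$. Hence

$$0\le\epsilon_t\le\alpha,\qquad\mathbb P(\epsilon_t>\alpha u\mid\text{past})\le(1-u)^t\quad\text{for }u\in[0,1].\tag{7}$$

We use nothing else about the subroutine. Since $\epsilon_t\ge0$, the attained cumulative regret is

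$$\tilde R_T\triangleq\sum_{t=1}^T|\tilde y_t-f(\ell^*)|=\sum_{t=1}^T\big(\tilde y_t-f(\ell^*)\big).$$

## 3. Introducing the Projection Argument

### 3.1. Problem reparameterization

Let $\boldsymbol\epsilon\triangleq(\epsilon_1,\dots,\epsilon_T)$ and $x_+\triangleq\max(x,0)$. We regard $(f,\boldsymbol\epsilon/\sqrt\lambda)$ as a single unknown vector. Each observation is an exact linear measurement of it, and the posterior is given by projection onto the measured directions.

**Theorem 3.1.** *Let $\boldsymbol\epsilon\in\mathbb R^T$ be arbitrary and put $G\triangleq B+\|\boldsymbol\epsilon\|_2$. For any $0\le\beta_1\le\dots\le\beta_T$, rule (4) satisfies*

$$\sum_{t=1}^T\big(\tilde y_t-f(\ell^*)\big)\le9\beta_T\sqrt{T\gamma_T}+3\sum_{t=1}^T(G-\beta_t)_+.$$

App. C.1 gives the proof, which involves no probability. The last sum charges only the iterations at which $\beta_t$ is still below $G$.

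### 3.2. Energy of the estimation errors

The minimum of $t$ samples has an error of order $\alpha/t$, so $\|\boldsymbol\epsilon\|_2$ stays bounded as $T$ grows.

**Theorem 3.2.** *Assume (7) and put $c\triangleq e^{\alpha^2/(2R^2)}-1$. With probability at least $1-\delta$,*

$$\|\boldsymbol\epsilon\|_2\le R\sqrt{2\big(c+\ln(1/\delta)\big)}.$$

App. C.2 derives this from Markov's inequality. The right-hand side is $\beta_t-B$ with the constant $c$ in place of $\gamma_{t-1}+1$. By (5), only boundedly many iterations can then have $\beta_t<G$. Berkenkamp et al. (2019) use a growing exploration parameter in a similar way to overtake an unknown norm.

## 4. Theoretical Analysis of A-BAD-BO

Substituting Theorem 3.2 into Theorem 3.1 gives the main result.

**Theorem 4.1.** *Assume (7) and run rule (4) with parameter (6). There is a constant $C$, depending only on $\alpha$ and $R$, such that for every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

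$$\tilde R_T\le45\sqrt T\big(B\sqrt{\gamma_T}+R\gamma_T\big)+\frac C{\sqrt\delta}.\tag{8}$$

*In particular, for $R=\alpha^2/4$, both (1) and (2) hold:*

- *for all $T\ge1$, with an implied constant depending only on $\alpha$;*
- *with implied constant $45$, once $T$ exceeds a threshold depending only on $\alpha$.*

The proof is in App. C.3. For the SE kernel on a compact convex subset of $\mathbb R^n$, $\gamma_T=O((\ln T)^{n+1})$ (Srinivas et al., 2010), so the bound is sublinear. For $R=\alpha/2$, the constant $C$ is an absolute multiple of $\alpha$, and (8) again gives (1) and (2) with constants depending only on $\alpha$. We have not optimized $C$, which is very large when $R/\alpha$ is small.

## 5. Extension to related settings

The same proof covers the following variations.

**Other sampling distributions.** Condition (7) holds for every nonincreasing density on $[0,\alpha]$, which may vary with the query. The restrictions to rate 1 and $\alpha\le1$ in (2) are therefore unnecessary.

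**An initial observation.** As in the original analysis, (3) starts from the prior. An initial observation with error $\epsilon_0\in[0,\alpha]$ adds one coordinate to $\boldsymbol\epsilon$ and one vector to the span of every projection in App. C.1. This can only decrease the variances, and Theorem 3.2 holds with $2c$ in place of $c$.

**Smaller kernels.** If $q\triangleq\sup_\ell\kappa(\ell,\ell)\in(0,1)$, then (5) holds with $qt$ in place of $t$, and the constants also depend on $q$.

## 6. Conclusion

The regret bound of A-BAD-BO follows from the square-summability of its errors, with no need for self-normalized concentration or a separate analysis of each sampling distribution. The argument relies on the growing sampling size. For a fixed $k$, Theorem 3.1 remains valid, but $\|\boldsymbol\epsilon\|_2$ grows like $\sqrt T$.

## A. Notations

| Notation | Definition |
|---|---|
| $\boldsymbol\epsilon$ | Vector of the $T$ estimation errors |
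| $G$ | $B+\lVert\boldsymbol\epsilon\rVert_2$ |
| $s_t$ | $\sigma_{t-1}(\ell_t)$ |
| $\Delta$ | $\sum_{t=1}^T(G-\beta_t)_+$ |
| $c$ | $e^{\alpha^2/(2R^2)}-1$ |

## B. Additional Discussions

### B.1. Why must the implied constants depend on $\alpha$?

Chen et al. (2024) leave the constants in (1) and (2) unspecified. The following example shows that the dependence on $\alpha$ in Theorem 4.1 cannot be removed. It is not used in App. C.

**Proposition B.1.** *Let $R=\alpha^2/4$ and fix either sampling distribution. There is a $\delta\in(0,1)$ such that, for every large $T$, some instance with the SE kernel has $\tilde R_T\ge\sqrt T/200$ with probability at least $2\delta$, while the expressions inside (1) and (2) are $O(T^{1/4})$.*

*Proof.* Take two inputs $a,b$ with $\kappa(a,b)=\rho$, where $\rho>0$ can be made arbitrarily small by moving them apart. The first query is a tie, and we name $a$ the input that the tie-breaking rule selects. Set

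$$\alpha=T^{-1/2},\qquad B=\alpha/100,\qquad f=-B\kappa(\cdot,a).$$

Consider the event that $\epsilon_1\ge\alpha/2$ and $\epsilon_t\le\alpha/16$ for $2\le t\le T$. The first condition has probability $1/2$ in the uniform case and $1/(1+e^{\alpha/2})\ge1/3$ in the exponential case. By (7), the event has probability at least

$$2\delta\triangleq\tfrac13\prod_{t\ge2}\big(1-(15/16)^t\big)>0.$$

Every $K_T$ has rank at most 2 and trace $T$, so $\gamma_T\le\ln(1+T)$. Thus both expressions are $O(T^{1/4})$, and $\beta_T\le2B=0.02\alpha$ for large $T$.

Along the query sequence $a,b,\dots,b$ with $\rho=0$, the event gives, for $1\le t\le T$,

$$\mu_t(a)=\frac{\epsilon_1-B}{1+\lambda}\ge0.1225\alpha,\qquad\mu_t(b)=\frac{\epsilon_2+\dots+\epsilon_t}{t-1+\lambda}\le0.0625\alpha.$$

For fixed $T$, the means along this sequence are uniformly continuous in $(\rho,\boldsymbol\epsilon)\in[0,\frac14]\times[0,\alpha]^T$. So for some $\rho\in(0,\frac14]$, the event implies $\mu_t(a)-\mu_t(b)\ge0.05\alpha>\beta_T$ for all these $t$. Since $0\le\sigma_t\le1$, induction shows that (4) selects $b$ at every iteration after the first. Therefore $\tilde R_T\ge(T-1)(1-\rho)B\ge\sqrt T/200$. □

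On the same event, $\mu_1(a)-f(a)>\beta_2\sigma_1(a)$. The confidence bound used in the published proof (Lemma C.2 there) thus fails for these errors with probability greater than $\delta$.

## C. Proofs

### C.1. Proof of Theorem 3.1

**Theorem 3.1 (restated).** *For arbitrary errors and $0\le\beta_1\le\dots\le\beta_T$, rule (4) gives $\sum_t(\tilde y_t-f(\ell^*))\le9\beta_T\sqrt{T\gamma_T}+3\Delta$, where $\Delta\triangleq\sum_t(G-\beta_t)_+$.*

*Proof.* Let $e_1,\dots,e_T$ be the standard basis of $\mathbb R^T$. In $\mathcal H\oplus\mathbb R^T$, define

$$g\triangleq(f,\boldsymbol\epsilon/\sqrt\lambda),\qquad\phi(\ell)\triangleq(\kappa(\cdot,\ell),0),\qquad v_t\triangleq\phi(\ell_t)+(0,\sqrt\lambda\,e_t).$$

Then $\|g\|\le G$, $\langle g,\phi(\ell)\rangle=f(\ell)$ and $\langle g,v_t\rangle=\tilde y_t$.

Let $P_t$ be the orthogonal projection onto the span of $v_1,\dots,v_t$, with $P_0=0$. These vectors have Gram matrix $K_t+\lambda I$, and their inner products with $\phi(\ell)$ form $\kappa_t(\ell)$. So $P_t\phi(\ell)$ has coefficients $(K_t+\lambda I)^{-1}\kappa_t(\ell)$ in this basis, and (3) becomes

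$$\mu_t(\ell)=\langle g,P_t\phi(\ell)\rangle,\qquad\sigma_t(\ell)=\|\phi(\ell)-P_t\phi(\ell)\|\le1.$$

By Cauchy–Schwarz, $\mu_t(\ell)\le f(\ell)+G\sigma_t(\ell)$. With $s_t\triangleq\sigma_{t-1}(\ell_t)$, rule (4) therefore gives

$$\mu_{t-1}(\ell_t)-\beta_ts_t\le\mu_{t-1}(\ell^*)-\beta_t\sigma_{t-1}(\ell^*)\le f(\ell^*)+(G-\beta_t)_+.\tag{9}$$

Next, take the mutually orthogonal Gram–Schmidt vectors $u_t\triangleq v_t-P_{t-1}v_t$, known in linear estimation as innovations (Kailath, 1968). Since $(0,e_t)$ is orthogonal to $\phi(\ell_t)$ and to $v_1,\dots,v_{t-1}$, we have $P_{t-1}v_t=P_{t-1}\phi(\ell_t)$ and

$$\langle g,u_t\rangle=\tilde y_t-\mu_{t-1}(\ell_t),\qquad\|u_t\|^2=\lambda+s_t^2\le4.\tag{10}$$

Gram–Schmidt preserves the Gram determinant, so $\prod_t(\lambda+s_t^2)=\det(K_T+\lambda I)$. Using $x/(1+x)\le\ln(1+x)$, we recover the variance estimate familiar from Srinivas et al. (2010):

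$$\sum_t\frac{s_t^2}4\le\sum_t\frac{s_t^2}{\lambda+s_t^2}\le\sum_t\ln\Big(1+\frac{s_t^2}\lambda\Big)\le2\gamma_T.\tag{11}$$

Consequently,

$$\begin{aligned}\sum_t\big(\tilde y_t-f(\ell^*)\big)&\overset{(a)}\le\Big\langle g,\sum_tu_t\Big\rangle+\beta_T\sum_ts_t+\Delta\\&\overset{(b)}\le2G\sqrt T+\beta_T\sqrt{8T\gamma_T}+\Delta\\&\overset{(c)}\le9\beta_T\sqrt{T\gamma_T}+3\Delta,\end{aligned}$$

where

- $(a)$ combines (9) with the first identity in (10);
- $(b)$ is Cauchy–Schwarz, with $\|\sum_tu_t\|^2=\sum_t\|u_t\|^2\le4T$ for the first term and (11) for the second;
- $(c)$ uses $G\le\beta_T+\Delta/T$, which holds because $\beta_t\le\beta_T$, and $1\le3\sqrt{\gamma_T}$, which follows from (5). □

### C.2. Proof of Theorem 3.2

**Theorem 3.2 (restated).** *Under (7), $\|\boldsymbol\epsilon\|_2^2\le2R^2(c+\ln(1/\delta))$ with probability at least $1-\delta$, where $c=e^{\alpha^2/(2R^2)}-1$.*

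*Proof.* Since $(\epsilon_t/\alpha)^2\in[0,1]$, convexity of the exponential gives $e^{\epsilon_t^2/(2R^2)}\le1+c(\epsilon_t/\alpha)^2$. By (7),

$$\mathbb E\big[e^{\epsilon_t^2/(2R^2)}\mid\text{past}\big]\le1+c\int_0^12u(1-u)^t\,du\le\exp\Big(\frac{2c}{(t+1)(t+2)}\Big).$$

As $\sum_{t\ge1}\frac2{(t+1)(t+2)}=1$, successive conditioning yields $\mathbb E\,e^{\|\boldsymbol\epsilon\|_2^2/(2R^2)}\le e^c$. Markov's inequality gives the claim. □

### C.3. Proof of Theorem 4.1

**Theorem 4.1 (restated).** *Under (7), rule (4) with parameter (6) satisfies (8) with probability at least $1-\delta$. For $R=\alpha^2/4$, (1) and (2) follow.*

*Proof.* Put $L\triangleq\ln(1/\delta)$ and work on the event of Theorem 3.2. There,

$$G-\beta_t\le R\sqrt{2(c+L)}-R\sqrt{2(\gamma_{t-1}+L)}.$$

The right-hand side is at most $R\sqrt{2c}$, and by (5) it is nonpositive for $t\ge3e^{2c}$. Theorem 3.1 therefore gives

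$$\tilde R_T\le9\beta_T\sqrt{T\gamma_T}+9R\sqrt{2c}\,e^{2c}.\tag{12}$$

It remains to put (12) in the stated form. With $z\triangleq\sqrt{3/(\delta T)}$, (5) gives $L=\ln(T/3)+2\ln z\le2\gamma_T+2z-2$. Hence

$$(\beta_T-B)\sqrt{T\gamma_T}\le R\sqrt{2T}\,(\gamma_T+1+L)\le R\sqrt{2T}\,(3\gamma_T+2z)\le5R\Big(\gamma_T\sqrt T+\frac1{\sqrt\delta}\Big).$$

This proves (8) with $C\triangleq45R+9R\sqrt{2c}\,e^{2c}$.

For $R=\alpha^2/4$, the first term of (8) is 45 times the first term of (1) and (2), and $C$ depends only on $\alpha$. Both $\alpha\psi(T+1)$ and $\sqrt{(1-e^{-\alpha})T}$ are positive at $T=1$ and increase to infinity. Each therefore bounds $C$ up to a factor depending only on $\alpha$, and exceeds $C$ beyond a threshold depending only on $\alpha$. This gives (1) and (2) in both stated senses. □
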